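# The Cost of Stability in Strongly Monotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast generalization rates for strongly monotone variational inequalities (VIs) rest on uniform stability. With $n$ datapoints and condition number $\kappa$, there are two standard ways to obtain a stable approximate solution. Gradient descent takes $O(\kappa^2)$ steps, and running an optimal method to precision $1/n$ takes $O(\kappa\log n)$ steps. Without stability, $O(\kappa)$ steps suffice. This note shows that the better of these two options is optimal up to powers of $\log\kappa$. In high dimension, every deterministic first-order method with constant accuracy and stability $\mathrm{poly}(\kappa)/n$ must query $\Omega(\min\{\kappa^2,\kappa\log n\}/\log^6\kappa)$ points. This holds even if each query reveals the values of all $n$ sampled operators.

## 1 Introduction

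A *variational inequality* with operator $F$ and convex domain $\mathcal Z$ asks for a point $z^\star\in\mathcal Z$ such that
$$\langle F(z^\star),z-z^\star\rangle\ge0\quad\text{for all }z\in\mathcal Z.\tag{VI}$$
Convex minimization, min-max optimization and equilibrium computation all take this form. When $F$ is known only through data, one solves the VI of an empirical operator and must then show that the solution generalizes.

Zhao, Chavdarova and Jordan (2024) approach this question through *algorithmic stability*. Their bounds take as input a solver whose output moves by $O(1/n)$ when one datapoint is replaced. The solver they analyze is gradient descent. Its step size for VIs is small, so it needs order $\kappa^2$ steps to halve the distance to the solution. They suggest that the approach extends to faster methods such as optimistic gradient descent. They also suggest that stability analyses of first-order methods pass from minimization to VIs at essentially no cost.

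In this note, we determine how much faster a stable solver can be. Up to powers of $\log\kappa$, the number of steps needed is
$$\min\{\kappa^2,\ \kappa\log n\}.$$
Stability therefore multiplies the optimal complexity $\Theta(\kappa)$ by about $\log n$, until gradient descent becomes the best method. In minimization, by contrast, $O(\kappa)$ stable steps suffice for every $n$.

The main difficulty is that a method can gain stability by taking *implicit* steps. These may be one long step or many short ones, interleaved arbitrarily. We show that a stable method with far fewer than $\kappa^2$ queries must, in a precise sense, take implicit steps of large total length. We then show that it pays for this length separately at each scale of precision.

**Related works.** Stability-based generalization bounds go back to Bousquet and Elisseeff (2002), and the stability of gradient methods to Hardt, Recht and Singer (2016). For convex minimization, Attia and Koren (2021) show that Nesterov's method is exponentially unstable. Attia and Koren (2022) recover stability by solving regularized problems to high precision, and they ask whether the resulting logarithms can be removed. Zhang, Yang, Karbasi and He (2023) pay similar logarithms for reproducible min-max optimization. Our theorem gives a negative answer to the VI version of this question. The best published lower bound we know in our setting is the classical $\Omega(\kappa)$ (see Zhang, Hong and Zhang, 2022), which does not use stability.

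We use resisting oracles (Nemirovski and Yudin, 1983), random rotations (Woodworth and Srebro, 2016) and shifted grids (Chan, 1998). Our semidefinite certificate is in the spirit of performance estimation (Drori and Teboulle, 2014) and integral quadratic constraints (Lessard, Recht and Packard, 2016). It also resembles algebraic stability for Runge–Kutta methods (Burrage and Butcher, 1979).

## 2 Preliminaries

The letters $c,C$ denote positive absolute constants. We write $\Pi_V$ for orthogonal projection onto a subspace $V$.

### 2.1 Variational inequalities

The domain $\mathcal Z$ is the closed Euclidean unit ball of $\mathbb R^d$, and $\kappa=L/\mu$.

**Assumption 2.1.** Each datapoint is an operator $\Xi:\mathcal Z\to\mathbb R^d$ that is $L$-Lipschitz, bounded in norm by $K=2L$, and $\mu$-strongly monotone:
$$\langle\Xi(z)-\Xi(z'),z-z'\rangle\ge\mu\|z-z'\|^2 .$$

A dataset is a tuple $X=(\Xi_1,\dots,\Xi_n)$, and its empirical operator is $\hat F_X=\frac1n\sum_i\Xi_i$. Two datasets are *neighboring* if they differ in at most one entry.

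### 2.2 Accuracy and algorithmic stability

**Definition 2.2.** An algorithm $A$ is *accurate* if $\|A(X)-z_X\|\le1/2$ whenever $\hat F_X$ has a zero $z_X\in\mathcal Z$. It has *stability ratio* $\Gamma\ge1$ if, for all neighboring $X,X'$,
$$\|A(X)-A(X')\|\le\Gamma\,\frac{K}{\mu n}.$$

By strong monotonicity, an algorithm is accurate as soon as its output $z$ has empirical gap $\max_{w\in\mathcal Z}\langle\hat F_X(z),z-w\rangle\le\mu/4$.

### 2.3 VI methods

**Definition 2.3.** A *$T$-query method* chooses points $x_1,\dots,x_T\in\mathcal Z$ in turn and observes $\Xi_1(x_t),\dots,\Xi_n(x_t)$ at each. It then outputs $x_{T+1}\in\mathcal Z$. Each $x_t$ is a Borel function of the earlier observations and may depend on $n,d,\mu,L$.

This includes all deterministic batch methods, which see only $\hat F_X(x_t)$. We make no linear-span assumption. The following upper bounds are standard (Appendix B.1).

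**Lemma 2.4.** There are accurate methods with stability ratio $4$ that use $O(\kappa^2)$ and $O(\kappa\log 2n)$ queries, respectively.

## 3 A Lower Bound for Stable Methods

**Theorem 3.1.** Let $\kappa$ exceed an absolute constant, let $n\ge2$, and let $d$ be sufficiently large in terms of $\kappa$ and $n$. Every accurate $T$-query method with stability ratio $\Gamma$ satisfies
$$T\ \ge\ c\,\min\left\{\frac{\kappa^2}{u^2},\ \frac{\kappa\log n}{u\log^5\kappa}\right\},\qquad u=\log(\kappa\Gamma).$$

Together with Lemma 2.4, this gives the complexity of stable methods.

**Corollary 3.2.** Fix $a\ge1$ and let $4\le\Gamma\le\kappa^a$. In the setting of Theorem 3.1, the least number $T^\star$ of queries of an accurate method with stability ratio $\Gamma$ satisfies
$$\frac{c_a\min\{\kappa^2,\kappa\log n\}}{\log^6\kappa}\ \le\ T^\star\ \le\ C\min\{\kappa^2,\kappa\log n\},$$
where $c_a>0$ depends only on $a$.

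The theorem also applies to the extragradient and optimistic methods, which are accurate after $O(\kappa)$ steps. At that point their stability ratio is not bounded by any polynomial in $\kappa$, uniformly in $n$ and $d$.

### 3.1 The oracle

Rescale so that $L=10$ and $K=20$. Let $k=\lfloor\kappa/20\rfloor$, so that $\mu\le1/(2k)$. We may assume $T\le k^2$. Set
$$m=k^2,\quad M=k^7,\quad q=M^{10}+1,\quad J=\min\Big\{k^2,\Big\lfloor\frac{\log n}{3\log q}\Big\rfloor\Big\},\quad r_\ell=q^{-J-\ell}.$$
Identify $\mathbb R^m$ with the first $m$ coordinates of $\ell^2$.

For $0\le j<M$ and $1\le\ell\le J$, *grid $(j,\ell)$* consists of the half-open cubes of side $r_\ell$ with vertices in $\frac jM\mathbf 1+r_\ell\mathbb Z^m$. Define a feature map $\phi$ on $\ell^2$ with one coordinate for each cube $\mathsf C$ of each grid, equal to
$$M^{-1}\min\big\{\operatorname{dist}(\Pi_{\mathbb R^m}z,\ \mathbb R^m\setminus\mathsf C),\ r_\ell/(2M)\big\}.$$
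The coordinates of one grid form an $M^{-1}$-Lipschitz map. Hence the norm and the Lipschitz constant of $\phi$ are both at most $\sqrt{MJ}/M\le k^{-2}$. Define
$$\tilde z=\big(1-k^{-2}/\|z\|\big)_+z,\qquad b=\tfrac34\sqrt{(1+1/k)^2-1},\qquad\Phi(z)=(\tilde z,\,b,\,\phi(\tilde z)).$$
The map $\Phi$ is $(1+k^{-4})$-Lipschitz and constant on $\{\|z\|\le k^{-2}\}$. Finally, let $u_i=e_i-\frac1n\mathbf 1\in\mathbb R^n$.

The first query $x_1$ does not depend on the data. A *run* of the oracle is specified by a *proposal*, which is a linear isometry $\xi:\mathbb R^m\oplus\mathbb R^n\to x_1^\perp$. The oracle builds an isometry $U:\mathbb R^m\oplus\mathbb R^n\to\mathbb R^d$ one column at a time. It starts with $U=\xi$ on the first basis vector of $\mathbb R^m$ and on $\mathbb R^n$. At query $x_t$ it does the following.

1. Compute $a_t=(z_t,z_t')=U^\top x_t$, treating unassigned columns as zero.
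2. Apply Gram–Schmidt to $\Phi(z_1),\dots,\Phi(z_t)$, and let $y_t\in\mathbb R^m$ be the coordinate vector of $\Phi(z_t)$.
3. If $y_t$ uses a new coordinate, assign that column of $U$. Take the corresponding column of $\xi$, orthogonalize it against $x_1,\dots,x_t$ and the assigned columns, and normalize.
4. Answer $\Xi_i(x_t)=(1+1/k)x_t-U(y_t,u_i)$ for each $i$.

If the orthogonalization in step 3 gives zero, choose a unit vector with the same orthogonality by a fixed Borel rule. After the output $x_{T+1}$, assign the remaining columns in the same way, orthogonally to $x_1,\dots,x_{T+1}$. Then $a_t=U^\top x_t$ holds for the final $U$. Write $a_{T+1}=U^\top x_{T+1}=(z_{T+1},z'_{T+1})$ and $z_{\rm out}=z_{T+1}$.

Let $V_t=\operatorname{span}(y_1,\dots,y_t)$ and $V=V_T$. By construction, $z_1=0$, $z_t\in V_{t-1}$ and $\|y_t\|\le2$. The vector $y_1$ is the same in every run and has norm at most $1$.

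Complete the Gram–Schmidt basis to obtain a unitary map $W$ onto $\ell^2$ with $W\Phi(z_t)=y_t$. Define
$$N=W\Phi,\qquad Sz=W(z,0,0),\qquad H=\Pi_VS|_V .$$
The map $S$ is an isometry with $S^*y_t=\tilde z_t\in V_{t-1}$. Hence $\Pi_VS=H\Pi_V$, and $H$ is a nilpotent contraction that maps $V\ominus V_{t-1}$ into $V\ominus V_t$.

We regard each $p\in V$ as the function $p(t)=\langle p,y_t\rangle$ on $[T]$, so that $(Hp)(t)=\langle p,\tilde z_t\rangle$. Let $V^\circ=\{p\in V:p(1)=0\}$. This space contains the range of $H$.

### 3.2 What accuracy and stability imply

**Lemma 3.3.** In every run of an accurate method, $T\ge k/60$. Moreover, there is $p_0\in V$ with $\|p_0\|\le1$ such that
$$\langle z_{\rm out},H^jp_0\rangle\ge0.15-\sqrt{2j/k}\qquad\text{for all }j\ge0.$$

*Proof.* The unit vector $w=W(0,1,0)$ is orthogonal to the range of $S$, so the vectors $S^jw$ are orthonormal. Let $\bar z=b\sum_{j\ge0}(1+1/k)^{-j-1}S^jw$. Then $\|\bar z\|=3/4$ and $\|N(\bar z)-(1+1/k)\bar z\|\le2k^{-2}$. The contraction $N/(1+1/k)$ therefore has a fixed point $z^\star$ with $\|z^\star-\bar z\|\le4/k$.

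Let $\mathcal E_0=\operatorname{span}(\mathbb R^m,z^\star)$ and $\mathcal E=\mathcal E_0\oplus\mathbb R^n$. Extend $U$ to $\mathcal E$, taking any new column orthogonal to $x_1,\dots,x_{T+1}$. The operators
$$\Xi_i(x)=(1+1/k)x-U(\Pi_{\mathcal E_0}N(z),u_i),\qquad(z,z')=U^\top x,$$
satisfy Assumption 2.1 and reproduce the run. Their average vanishes at $U(z^\star,0)\in\mathcal Z$. Accuracy gives $\|z_{\rm out}-z^\star\|\le1/2$, and hence $\langle z_{\rm out},\bar z\rangle\ge0.15$.

Take $p_0=\Pi_V\bar z$. The displayed bound follows from $\|S^j\bar z-\bar z\|^2\le2j/k$. Since $S^jw\perp V$ for $j\ge T$, we also have $0.15\le b\sqrt T$, which gives $T\ge k/60$. ∎

Let $Q$ be a positive semidefinite operator on $V^\circ$, extended by zero, and write $\|z\|_Q^2=\langle z,Qz\rangle$. Call $Q$ *feasible* if $\operatorname{tr}Q\le n^2$ and, for all $t\le T$,
$$\langle y_t,Q\tilde z_t\rangle\le\|\tilde z_t\|_Q^2+k^{-6},\qquad\|y_t\|_Q^2\le4\|\tilde z_t\|_Q^2+k^{-6}.\tag{1}$$
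Such a $Q$ describes how two mirror images of a run can drift apart without violating monotonicity or Lipschitz continuity.

**Lemma 3.4.** If the method has stability ratio $\Gamma$ and $d$ is large enough, there is a run in which every feasible $Q$ satisfies $\|z_{\rm out}\|_Q\le G$, where $G=k^{10}\Gamma$.

The proof constructs datasets that realize the two mirror images, and it appears in Appendix B.2. Fix this run from now on. For weights $\alpha\in\mathbb R_+^T$, write $\langle p,p'\rangle_\alpha=\sum_t\alpha_tp(t)p'(t)$ and $\|p\|_\alpha^2=\langle p,p\rangle_\alpha$.

**Corollary 3.5.** Let $\tau=G/n$. There are $\alpha,\beta\in\mathbb R_+^T$ with $\sum_t(\alpha_t+\beta_t)\le k^6G^2$ such that, for all $p\in V^\circ$,
$$\langle p,z_{\rm out}\rangle^2+2\langle Hp,Hp-p\rangle_\alpha+4\|Hp\|_\beta^2-\|p\|_\beta^2\le\tau^2\|p\|^2.\tag{2}$$
In particular, with $\omega=\alpha+\beta$,
$$\langle p,z_{\rm out}\rangle^2+\|Hp\|_\omega^2\le\|p\|_\omega^2+\tau^2\|p\|^2.\tag{3}$$

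*Proof.* Maximizing $\|z_{\rm out}\|_Q^2$ over feasible $Q$ is a semidefinite program of value at most $G^2$. A small multiple of the identity is strictly feasible, so the dual optimum is attained with the same value. Let $2\alpha_t,\beta_t$ be the multipliers of (1), and let $\gamma$ be that of the trace constraint. Then $k^{-6}\sum_t(2\alpha_t+\beta_t)+\gamma n^2\le G^2$, and dual feasibility gives (2). Inequality (3) follows from $2g(g-v)\ge g^2-v^2$. ∎

## 4 Counting Queries Across Scales

The bound $T\ge k/60$ proves Theorem 3.1 unless $u\le\sqrt k$ and $\log n\ge u\log^5\kappa$, so assume both. Then
$$J\ge cu\log^4k,\qquad G\le q^{J/2},\qquad\tau\le q^{-5J/2}.$$
Call a quantity *negligible* if it is at most $M^Cq^{-J/2}$. For large $k$, such a quantity is smaller than any fixed power of $1/k$.

Set
$$j_0=\lceil\log_2(k^5G)\rceil+1,\qquad\lambda=\frac{k}{800j_0},\qquad\nu=1-\frac1\lambda .$$
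Then $2\le\lambda\le k$, and $\lambda$ is of order $\kappa/u$. Define weights $\sigma_t=\alpha_t+\lambda\beta_t$ and $\bar\sigma_t=\sigma_t+k^{-4}$. Equip $V^\circ$ with a second Euclidean norm,
$$\|p\|_\star^2=\|p\|_\omega^2+k\tau^2\|p\|^2.$$
By (3), $\|H\|_\star^2\le1+1/k$. Hence
$$\|\nu H\|_\star\le1-1/(2\lambda).\tag{4}$$

**Cells.** Since $q\equiv1\pmod M$, the hyperplanes of the $M$ grids at level $\ell$ are spaced $r_\ell/M$ apart. A given coordinate of a given $\tilde z_t$ is thus closer than $r_\ell/(2M)$ to grid $(j,\ell)$ for at most one $j$. As $TmJ<M$, some $j$ avoids this for all points, coordinates and levels. Fix such a $j$.

A *cell* of level $\ell$ is a nonempty set $I=\{t\le T:\tilde z_t\in\mathsf C\}$, where $\mathsf C$ is a cube of grid $(j,\ell)$. Write $r_I=r_\ell$. Cells of different levels count as distinct, and they form a forest under inclusion. The feature of $\mathsf C$ equals $r_I/(2M^2)$ at the points $\tilde z_t$ with $t\in I$ and vanishes at the others. Therefore the indicator $1_I$ belongs to $V$, and
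$$\|1_I\|\le2M^2/r_I,\qquad\|y_s-y_t\|\le2kr_I\quad(s,t\in I).\tag{5}$$
If $f$ is constant on the level-$J$ cells and $f(1)=0$, then $f\in V^\circ$ and $\|f\|\le M^3q^{2J}\|f\|_{\bar\sigma}$. Consequently,
$$\|f\|_\star^2\le2\|f\|_{\bar\sigma}^2.\tag{6}$$

Define the *gain* of a cell to be zero if $1\in I$. Otherwise, let
$$\operatorname{gain}(I)=\frac{\langle H(\mathrm{Id}-\nu H)^{-1}1_I,\,1_I\rangle_\alpha}{\bar\sigma(I)},\qquad\bar\sigma(I)=\sum_{t\in I}\bar\sigma_t.$$
Informally, the gain measures how much the answers in a cell move later queries in the same cell. It plays the role of the length of an implicit step.

**Proposition 4.1.** There is a partition $\mathcal P$ of $[T]$ into cells with
$$\sum_{I\in\mathcal P}\operatorname{gain}(I)\le\frac{CT\log^4k}{J}.$$

*Proof.* For each cell with children, designate a child of largest cardinality as *heavy* and call the others *light*. Each $t$ lies in at most $\log_2T$ light cells. For a cell $I$ with level between $2$ and $J-2$, let $I^-$ be its parent and let $I^+$ be the heavy child of its heavy child. Call $I$ *good* if
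$$\min I^+-\min I\le4(\min I-\min I^-).$$

*Step 1: every $t$ lies in at least $cJ/\log k$ good cells.* Let $\ell_0=\lfloor\log_2T\rfloor+1$. Cut the chain of cells containing $t$ into groups of $2\ell_0+2$ consecutive levels, discarding any remainder. All but $\ell_0$ groups contain no light cell.

In such a group $I_0\supseteq I_1\supseteq\cdots$, put $g_i=\min I_i-\min I_{i-1}$. If $1\le i\le2\ell_0-1$ and $I_i$ is not good, then $\max(g_{i+1},g_{i+2})\ge2g_i+1$. If the group had no good cell, $\ell_0$ repetitions would produce a gap of at least $2^{\ell_0}-1\ge T$, which is impossible. The claim follows because $J\ge c\log^4k$.

For $1\le i\le cJ/\log k$, the good cells with exactly $i-1$ good proper ancestors form a partition of $[T]$. These partitions share no cells. By averaging over $i$, it suffices to show that every family $\mathcal F$ of good cells not containing $1$ satisfies
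$$\sum_{I\in\mathcal F}\operatorname{gain}(I)\le CT\log^3k.\tag{7}$$

*Step 2: an integral representation.* Let $h=\lceil3\log_2q\rceil=O(\log k)$. For $\eta\ge0$, define on $V^\circ$
$$Y_\eta=\big(\mathrm{Id}+\eta(\mathrm{Id}-\nu H)\big)^{-h}\nu H.$$
By Lemma A.1, $Y_\eta$ is a contraction in both $\|\cdot\|$ and $\|\cdot\|_\star$. Direct integration gives $\nu H(\mathrm{Id}-\nu H)^{-1}=(h-1)\int_0^\infty Y_\eta\,d\eta$.

For $\eta\ge4T$, Lemma A.1 gives $\|Y_\eta\|_\star\le(T/\eta)^{h/2}$. By (6), this range contributes at most $CT^2J2^{-h}\le1$ to the sum in (7). Thus (7) follows by integrating over $[0,4T]$ once we prove
$$\sum_{I\in\mathcal F}\frac1{\bar\sigma(I)}\sum_{t\in I}\alpha_t\,(Y_\eta1_I)(t)\le\frac{CT\log k}{1+\eta}+\frac CT.\tag{8}$$
Fix $\eta$ and write $Y=Y_\eta$. We split the sum into three parts.

*Step 3: terms with $t\in I\setminus I^+$.* These terms sum to $\operatorname{tr}(Y\mathcal L)$, where
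$$\mathcal Lp=\sum_{I\in\mathcal F}\frac{1_I}{\bar\sigma(I)}\sum_{t\in I\setminus I^+}\alpha_tp(t).$$
For a function $g$ on $[T]$, let $g^*(t)$ be the largest $\bar\sigma$-average of $|g|$ over the cells containing $t$. Each $t$ lies in at most $2\log_2T$ of the sets $I\setminus I^+$. Doob's inequality therefore gives
$$\langle\mathcal Lp,g\rangle_{\bar\sigma}\le2\log_2T\sum_t\alpha_t|p(t)|\,g^*(t)\le4\log_2T\,\|p\|_\alpha\|g\|_{\bar\sigma}.$$
By (6), $\|\mathcal L\|_\star\le C\log k$. By Lemma A.1, $Y$ has trace norm at most $T/(1+\eta)$ in the $\star$ geometry. This part is thus at most $CT\log k/(1+\eta)$.

*Step 4: terms with $t\in I^+$ and $\min I=\min I^-$.* Goodness forces $\min I^+=\min I$. Since $1_I\perp V_{\min I-1}$ and $Y$ contains a factor $H$, we have $(Y1_I)(\min I)=0$. By (5), $|(Y1_I)(t)|\le4kM^2/q^2$ on $I^+$. There are at most $TJ$ cells, so this part is at most $1/T$.

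*Step 5: terms with $t\in I^+$ and $\min I>\min I^-$.* Let $s$ be the largest power of two not exceeding $\min I-\min I^-$. Let $t_0$ be the largest multiple of $s$ below $\min I$, and let $t_1=\min\{T,t_0+9s\}$. Goodness gives
$$\min I^-\le t_0<\min I\le\min I^+\le t_1.\tag{9}$$
Group the cells by the pair $(s,t_0)$. By (9), the cells in one group are pairwise disjoint. The contribution of a group is the trace of the matrix
$$\Theta_{I,I'}=\langle\bar y_I,Y1_{I'}\rangle,\qquad\bar y_I=\frac1{\bar\sigma(I)}\sum_{t\in I^+}\alpha_ty_t .$$
We use the $\star$ norm to bound the size of its eigenvalues, and the original norm to bound how many are significant.

For $f=\sum_If_I1_I$, Cauchy–Schwarz and (6) give
$$\sum_I\bar\sigma(I)\,(\Theta f)_I^2\le\|Yf\|_\star^2\le2\sum_I\bar\sigma(I)f_I^2.$$
So every eigenvalue of $\Theta$ has modulus at most $\sqrt2$.

Next consider the similar matrix $\hat\Theta_{I,I'}=(r_{I'}/r_I)\Theta_{I,I'}$. By (9), $1_{I'}$ and $Y1_{I'}$ are orthogonal to $V_{t_0}$. By (5) and (9),
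$$\operatorname{dist}(\bar y_I,V_{t_0})\le2kq\,r_I,\qquad\operatorname{dist}(\bar y_I,V_{t_1})\le2k\,r_I/q^2.$$
The first bound gives $\|\hat\Theta\|\le M^3q$. The second shows that replacing each $\bar y_I$ by its projection onto $V'=V_{t_1}\ominus V_{t_0}$ changes $\hat\Theta$ by at most $M^3/q^2$ in norm.

Both $V\ominus V_{t_0}$ and $V\ominus V_{t_1}$ are $H$-invariant. After the replacement, $Y$ may therefore be computed from the compression of $H$ to $V'$. This compression is a nilpotent contraction in dimension at most $9s$. Lemma A.1 and $2^{-h}\le q^{-3}$ now place $\hat\Theta$ within $2M^3/q^2$ of a matrix of rank at most $m_0=\lfloor36s/(1+\eta)\rfloor$.

By Weyl's inequality, the $(2m_0+1)$-th largest eigenvalue, if it exists, has modulus at most
$$\big[(M^3q)^{m_0}(2M^3/q^2)^{m_0+1}\big]^{1/(2m_0+1)}\le\sqrt{2M^6/q}\le2/M^2.$$
Hence $|\operatorname{tr}\Theta|\le3m_0+2T/M^2$. There are $O(\log k)$ values of $s$, and at most $T/s$ values of $t_0$ for each. Summing over the groups proves (8). ∎

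*Proof of Theorem 3.1.* Consider the operator
$$D=\lambda^{-1}H(\mathrm{Id}-\nu H)^{-1}=\sum_{j\ge1}(1-\nu)\nu^{j-1}H^j.$$
It satisfies $\|D\|\le1$, and (4) gives $\|D\|_\star\le3$. The power $D^{j_0}$ is a mixture of powers of $H$ with mean exponent $j_0\lambda=k/800$. Lemma 3.3 and Jensen's inequality give
$$\langle z_{\rm out},D^{j_0}p_0\rangle\ge0.1.\tag{10}$$

Suppose that $T\le c\min\{\lambda^2,\lambda J/\log^4k\}$ for a sufficiently small constant $c$. Let $\mathcal P$ be the partition from Proposition 4.1. For $I\in\mathcal P$ with $1\notin I$, apply (2) to $p=(\mathrm{Id}-\nu H)^{-1}1_I$. Writing $g=Hp=\lambda D1_I$, we have $p=\nu g+1_I$. Hence
$$\lambda^{-1}\|g\|_\alpha^2+\|g\|_\beta^2\le\langle g,1_I\rangle_\alpha+\|1_I\|_\beta^2+\text{negligible}.$$
The left side equals $\lambda\|D1_I\|_\sigma^2$, and $\|1_I\|_\beta^2\le\bar\sigma(I)/\lambda$. Therefore
$$\sum_{I\in\mathcal P,\ 1\notin I}\frac{\|D1_I\|_\sigma^2}{\bar\sigma(I)}\le\frac{CT\log^4k}{\lambda J}+\frac T{\lambda^2}+\text{negligible}\le\frac14.\tag{11}$$

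Now take any $p\in V^\circ$ with $\|p\|\le1$, and let $\bar p=\sum_{I\in\mathcal P}p(\min I)1_I$. The cell containing $1$ has coefficient zero. By (11) and Cauchy–Schwarz,
$$\|D\bar p\|_\sigma\le\tfrac12\|\bar p\|_{\bar\sigma}\le\tfrac12\|\bar p\|_\sigma+1/k.$$
By (5), the values of $p-\bar p$ are at most $2kq^{-J}$ in modulus, and $\|p-\bar p\|\le M^3q^{2J}$. So $\|p-\bar p\|_\star$ is negligible. Since $\|\cdot\|_\sigma\le\sqrt k\,\|\cdot\|_\star$, we obtain
$$\|Dp\|_\sigma\le\tfrac12\|p\|_\sigma+2/k.$$

Iterate this bound from $Dp_0\in V^\circ$, for which $\|Dp_0\|_\sigma\le k^4G$. The choice of $j_0$ gives $\|D^{j_0}p_0\|_\sigma\le5/k$. By (3), $\langle z_{\rm out},D^{j_0}p_0\rangle\le5/k+\tau$, which contradicts (10).

Thus $T\ge c\min\{\lambda^2,\lambda J/\log^4k\}$. If $J=k^2$, this minimum is $\lambda^2$. Otherwise $J\ge c\log n/\log k$. Since $\lambda\ge c\kappa/u$, the theorem follows. ∎

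## 5 Discussion

Up to powers of $\log\kappa$, a stable solver for strongly monotone VIs can do no better than to run gradient descent or to solve the empirical problem to precision $1/n$. The result limits the stability of early-stopped methods. It does not affect analyses that let the number of iterations tend to infinity, and it is not a lower bound on generalization error itself.

Several questions remain. We do not know whether the powers of $\log\kappa$ can be removed. The proof covers deterministic methods and requires a very large dimension. Finally, our operators are general monotone operators, so the corresponding question for zero-sum games is not settled here.

## A Additional Preliminaries

We use the following classical facts.

- **Kirszbraun.** A Lipschitz map from a subset of a Euclidean space to a Euclidean space extends to the whole space with the same constant.
- **Doob.** For nested partitions of a finite measure space, the maximal function of cell averages satisfies $\|g^*\|_2\le2\|g\|_2$.
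- **Weyl and Horn** (Horn and Johnson, 1991, §3.3). Order the eigenvalues $\lambda_i$ and singular values $s_i$ by decreasing modulus. Then $\prod_{i\le j}|\lambda_i(B)|\le\prod_{i\le j}s_i(B)$ and $\prod_{i\le j}s_i(BB')\le\prod_{i\le j}s_i(B)s_i(B')$.

**Lemma A.1.** Let $B$ be a nilpotent contraction on a Euclidean space of dimension at most $s$. Let $\eta\ge0$ and $R=(\mathrm{Id}+\eta(\mathrm{Id}-B))^{-1}$. Then $\|R\|\le1$ and $\|R\|_F^2\le s/(1+\eta)$. For $h\ge2$, the power $R^h$ has trace norm at most $s/(1+\eta)$. It also lies within operator norm $2^{-h}$ of a matrix of rank at most $4s/(1+\eta)$.

*Proof.* Since $\langle R^{-1}v,v\rangle\ge\|v\|^2$, we have $\|Rp\|^2\le\langle p,Rp\rangle$. Hence $\|R\|\le1$ and $\|R\|_F^2\le\operatorname{tr}R\le s/(1+\eta)$, where the last step uses nilpotency. The trace norm of $R^h$ is at most $\|R\|_F^2$. For $j=\lfloor4s/(1+\eta)\rfloor+1$, Horn's inequality and the AM–GM inequality give $s_j(R^h)\le(\|R\|_F^2/j)^{h/2}\le2^{-h}$. ∎

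## B Proofs

### B.1 Proof of Lemma 2.4

A projected gradient step of size $\mu/L^2$ contracts distances by a factor of at most $1-1/(2\kappa^2)$. Started at the origin, the method is therefore accurate after $\lceil2\kappa^2\rceil$ steps. Replacing a datapoint changes each step by at most $2K\mu/(nL^2)$. Summing the geometric series gives stability $4K/(\mu n)$.

The VI solutions for neighboring datasets are within $2K/(\mu n)$ of each other, by strong monotonicity. The projected extragradient method halves the distance to the solution every $O(\kappa)$ steps (Tseng, 1995). Running it to precision $\min\{1/2,K/(\mu n)\}$ gives the second claim. ∎

### B.2 Proof of Lemma 3.4

Let $\delta=k^{-6}/n$, and fix $\varepsilon>0$ sufficiently small in terms of $k$ and $n$.

*Step 1: choice of the run.* The *transcript* $(a_1,\dots,a_{T+1},y_1,\dots,y_T)$ lies in a bounded set whose dimension does not depend on $d$. Partition this set into $R_0$ Borel pieces of diameter at most $\varepsilon$. Under a Haar-random proposal, some piece has probability at least $1/R_0$. Fix a run whose transcript lies in that piece, and let $Q$ be feasible for it. Let $\mathcal E_0$ and $\mathcal E$ be as in the proof of Lemma 3.3.

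*Step 2: two mirror images.* Since $\sum_iu_i=0$, Carathéodory's theorem gives convex weights $\pi_i$, supported on a set $\mathcal I$ of at most $T+2$ indices, such that
$$\textstyle\sum_i\pi_i\langle z_t',u_i\rangle=0\qquad(t\le T+1).\tag{12}$$
Let $P_0=\delta(Q+\mathrm{Id})^{1/2}$ on $\mathcal E_0$. Define $P:\mathcal E\to\mathcal W=\mathcal E_0^{\mathcal I}$ by
$$P(z,z')=\Big(\sqrt{\pi_i}\,P_0\big(z+n\langle z',u_i\rangle y_1\big)\Big)_{i\in\mathcal I}.$$
We have $\dim\mathcal W\le2k^4$. Since $\|P_0\|\le2n\delta$ and $P_0y_1=\delta y_1$, we also have $\|P\|\le3k^{-6}$. Moreover,
$$P(y_1,u_j)=0\qquad(j\notin\mathcal I),\tag{13}$$
because $n\langle u_j,u_i\rangle=-1$ for $i\ne j$. With $\Sigma=(\mathrm{Id}-P^\top P)^{1/2}$, define two isometries $E^\pm a=(\Sigma a,\pm Pa)$.

Put $w_t=Pa_t$ and $v_t=P(y_t-y_1,0)$. By (12),
$$\|w_t\|\ge\|P_0z_t\|,\qquad\langle v_t,w_t\rangle=\langle P_0(y_t-y_1),P_0z_t\rangle.\tag{14}$$
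We claim that, for $t\le T$,
$$\langle v_t,w_t\rangle\le(1+3k^{-2})\|w_t\|^2,\qquad\|v_t\|\le2\|w_t\|.\tag{15}$$
If $\|z_t\|\le k^{-2}$, then $v_t=0$. Otherwise $\tilde z_t=\theta z_t$ with $0<\theta\le1$, and $k^{-6}\le k^{-2}\|z_t\|^2$. In this case $\langle y_t,Qz_t\rangle\le\|z_t\|_Q^2+2k^{-6}$. For $\theta\ge1/2$ this follows from the first inequality in (1), and for $\theta<1/2$ it follows from the second by Cauchy–Schwarz. Now (15) follows from (1), (14), $Qy_1=0$ and $\|y_t-y_1\|\le(1+k^{-4})\|z_t\|$.

*Step 3: one map that fits both images.* Let
$$B_t=\big(v_tw_t^\top-w_tv_t^\top+\langle v_t,w_t\rangle\mathrm{Id}\big)/\|w_t\|,$$
with $B_t=0$ if $w_t=0$. The numerator is bilinear in $(v_t,w_t)$ and has norm $\|v_t\|\|w_t\|$. Also $B_tw_t=\|w_t\|v_t$. By (15), the pair $(\|w_t\|,B_t)$ lies in the closed convex cone
$$\mathcal C=\big\{(r,B):\ \|B\|\le2r,\ \ \tfrac12(B+B^\top)\preceq(1+3k^{-2})r\,\mathrm{Id}\big\},$$
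and $\|B_s-B_t\|\le\|v_s-v_t\|+4\|w_s-w_t\|$. So $a_t\mapsto(\|w_t\|,B_t)$ is $Ck^{-4}$-Lipschitz in Frobenius norm. Extend this map by Kirszbraun's theorem and project onto $\mathcal C$. The result is a $Ck^{-4}$-Lipschitz map $a\mapsto(r(a),B(a))$ from $\mathcal E$ to $\mathcal C$.

Let $\operatorname{clip}_r$ denote projection onto the ball of radius $r$. For $(r,B)\in\mathcal C$, define
$$\Psi(r,B,w)=r^{-1}B\operatorname{clip}_{2r}(w)-4\big(w-\operatorname{clip}_r(w)\big),$$
with $\Psi=-4w$ when $r=0$. This map is $C$-Lipschitz in $(r,B)$ and $6$-Lipschitz in $w$.

The symmetric part of its Jacobian in $w$ is at most $1+3k^{-2}$. For $\|w\|<2r$, this follows from the definition of $\mathcal C$, because the second term contributes a negative semidefinite matrix. For $\|w\|>2r$, the Jacobian of the first term has norm at most $2$, and that of the second is at most $-2\,\mathrm{Id}$.

Define a map on $\mathcal E\oplus\mathcal W$ by
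$$N^\#(\Sigma a,w)=\Big(\Sigma\big(\Pi_{\mathcal E_0}N(z)-y_1,\,0\big),\ \Psi\big(r(a),B(a),w\big)\Big),\qquad a=(z,z').$$
Almost everywhere, its Jacobian has norm at most $7$ and symmetric part at most $1+4k^{-2}$. By construction,
$$N^\#(E^\pm a_t)=E^\pm(y_t-y_1,0).\tag{16}$$

*Step 4: two actual runs near the mirror images.* For $1\le i\le2R_0$, let $E_i:\mathcal E\to\mathcal E\oplus\mathcal W^{2R_0}$ be the isometry with first component $(\mathrm{Id}-2P^\top P)^{1/2}a$ and with $\sqrt2Pa$ in the $i$-th copy of $\mathcal W$. Let $O$ be a Haar-random isometry from this space into $x_1^\perp$. Run the oracle once with each proposal $OE_i$, restricted to $\mathbb R^m\oplus\mathbb R^n$.

Each proposal is Haar distributed, so the expected number of transcripts in the chosen piece is at least $2$. With probability at least $1/(2R_0)$, two of them lie in it.

In each run, $x_t$ depends only on the proposal columns used before it. Conditionally on those columns, the rest of $O$ is Haar distributed. The projection of $x_t$ onto the range of that remaining part therefore tends to zero in mean square as $d\to\infty$, uniformly over methods. By induction on the columns, the following holds with probability tending to one. In every run $i$, the matrix $U$ is within $\varepsilon$ of its proposal, and each $O^\top x_t$ is within $\varepsilon$ of $E_iU^\top x_t$.

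For large $d$, fix an $O$ for which both events hold, and label the two runs in the chosen piece by $\pm$. For $i\ne j$ we have $E_i^\top E_j=\mathrm{Id}-2P^\top P=(E^+)^\top E^-$. After composing $O$ with an isometry, we may therefore take its domain to be $\mathcal E\oplus\mathcal W$ and the two proposals to be $OE^\pm$. On the relevant domains,
$$\|U^\pm-OE^\pm\|\le\varepsilon,\qquad\|O^\top x_t^\pm-E^\pm a_t\|\le2\varepsilon,\qquad\|y_t^\pm-y_t\|\le\varepsilon.\tag{17}$$

*Step 5: fitting the actual runs exactly.* Let $N^0(x)=ON^\#(O^\top x)$. For each sign, let
$$N^\pm(x)=U^\pm\big(\Pi_{\mathbb R^m}W^\pm\Phi(z)-y_1,\,0\big),\qquad(z,z')=(U^\pm)^\top x.$$
These two maps are $(1+k^{-4})$-Lipschitz and vanish when $\|z\|\le k^{-2}$.

Let $\varrho(x)$ be the distance from $x$ to the queries of the two runs. On $\{\varrho<2\sqrt\varepsilon\}$, define $N^{\rm loc}=N^\pm$ within distance $2\sqrt\varepsilon$ of a query of run $\pm$.

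To see that this is consistent, suppose $\|x_s^+-x_t^-\|<4\sqrt\varepsilon$. By (17), $\|a_s-a_t\|$ and $\|w_s+w_t\|$ are at most $C\sqrt\varepsilon$, and hence so are $\|w_s\|$ and $\|w_t\|$. By (14), $\|z_s\|$ and $\|z_t\|$ are at most $C\sqrt\varepsilon/\delta$. For small $\varepsilon$, both maps therefore vanish on the overlap.

By (16) and (17), $\|N^{\rm loc}-N^0\|\le C(\varepsilon+\varrho)$. Let $\chi$ equal $1$ on $[0,\varepsilon]$, equal $0$ on $[\sqrt\varepsilon,\infty)$, and be affine in $\log\varrho$ in between. Set
$$\hat N=\chi(\varrho)N^{\rm loc}+(1-\chi(\varrho))N^0.$$
This map is locally Lipschitz. Almost everywhere, its Jacobian is a convex combination of those of $N^{\rm loc}$ and $N^0$, plus a term of norm at most $C/\log(1/\varepsilon)\le k^{-2}$. Hence $\hat N$ is $8$-Lipschitz, and
$$\langle\hat N(x)-\hat N(x'),x-x'\rangle\le(1+5k^{-2})\|x-x'\|^2.$$
It also satisfies $\hat N(x_t^\pm)=U^\pm(y_t^\pm-y_1,0)$, and in particular $\hat N(x_1)=0$.

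*Step 6: the datasets.* Define $X^\pm$ by
$$\Xi_i^\pm(x)=(1+1/k)x-\hat N(x)-OE^\pm(y_1,u_i).$$
These operators are $1/(2k)$-strongly monotone, $10$-Lipschitz and bounded by $20$ on $\mathcal Z$. Since $U^\pm$ agrees exactly with its proposal on $(y_1,u_i)$, the dataset $X^\pm$ reproduces run $\pm$.

By (13), the two datasets differ in at most $T+2$ entries. Replacing these one at a time, and using (14) and (17), gives
$$2\delta\|z_{\rm out}\|_Q-4\varepsilon\ \le\ \|A(X^+)-A(X^-)\|\ \le\ (T+2)\,\frac{2\kappa\Gamma}{n}.$$
For $\varepsilon\le\delta/2$, this yields $\|z_{\rm out}\|_Q\le(T+2)\kappa k^6\Gamma+1\le G$. ∎
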